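# The Limit Law of the Monte Carlo Cross-Validation Bandwidth in Semiparametric Time Series Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao proved that Monte Carlo cross-validation, with $n$ random construction samples of size $T_c=o(T)$, consistently selects the regressors and the bandwidth of a partially linear model when $n\gg T^2/T_c^2$. We study this selector with a compactly supported weight, for independent linear and nonlinear regressors of fixed dimension. Under rapid mixing, finite moments of all orders, and regularity and identification conditions, it is consistent for every $n\ge1$. If also $T_c$ grows polynomially and a long-run variance is positive, the bandwidth is asymptotically normal for every $n$, with an explicit variance. The Monte Carlo error is then negligible if and only if $n\gg T/T_c$. With four derivatives and a nonzero bias constant, we find the exact rate in Gao's bandwidth result; it is never faster than $T^{-1/4}$. We also derive the bandwidth limit law for a kernel-centred criterion, which allows dependent regressors.

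**Outline:**

1. Motivation
2. Model Estimation and Selection
3. Example of Implementation
4. Discussion

## 1. Motivation

**Example 1.1 (Partially linear regression).** Suppose that
$$Y_t=U_t^\top\beta+\phi(V_{tD_*})+e_t,\qquad E[e_t\mid U_t,V_t]=0,\qquad t=1,\dots,T,\tag{1.1}$$
where

- $U_t\in\mathbb R^p$ and $V_t\in\mathbb R^q$ are time series, with $p,q$ fixed;
- $A_*=\{i:\beta_i\ne0\}$ and $D_*\subseteq\{1,\dots,q\}$ are unknown and nonempty.

Gao [5, Theorem 2.1] chooses both sets and a bandwidth by averaging validation errors over $n$ random splits; see also Gao and Tong [6]. He obtains consistent selection and $\hat h/h_*\to_p1$, where $h_*=c_*T_c^{-1/(4+d)}$ and $d=|D_*|$. His conditions on the splits are those of Shao [11]:
$$T_c/T\to0,\qquad T^2/(T_c^2n)\to0.\tag{1.2}$$
The theorem gives no rate or limit distribution for $\hat h$.

**Example 1.2 (Nonparametric smoothing).** More is known about other selectors when there is no linear part.

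- The univariate leave-one-out bandwidth is asymptotically normal, with relative error of order $T^{-1/10}$. See Härdle, Hall and Marron [8], and Xia and Li [12] for mixing data. Chu and Marron [3] treat modified and partitioned cross-validation with dependent errors.
- Averaging leave-one-out criteria or bandwidths over subsamples reduces their variance. See Marron [9], Hall and Robinson [7], and Bhattacharya and Hart [2].
- The closest limit law that we know is due to Barreiro-Ures, Cao and Francisco-Fernández [1]. They average leave-one-out bandwidths of a linearised Nadaraya–Watson estimator, for independent data with $d=1$. In our notation their relative variance has order $h_*\{n^{-1}+(T_c/T)^2\}$.
- Yang [13] shows that one split can suffice for choosing between regression procedures with independent data. The freedom in $n$ in Theorem 2.1(i) below is in that spirit.

**Questions:**

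- What is the limit law of Gao's jointly selected bandwidth?
- How many splits does it need, and which construction size makes it most accurate?

We shall find that its asymptotic relative variance has order $h_*^d\{n^{-1}+T_c/T\}$. Thus the analogy with subsample averaging predicts the wrong rate and the wrong number of splits.

## 2. Model Estimation and Selection

We use the following notation.

- $Z_t=(Y_t,U_t,V_t)$ has law $P$, and $Qg=\int g\,dQ$.
- $P_I$ is the empirical law of $\{Z_t:t\in I\}$.
- $K$ is a product kernel, and $L_h(x)=h^{-k}L(x/h)$ for any function $L$ on $\mathbb R^k$.
- $w=w(V)\ge0$ is a weight. The projection of its support on the coordinates in $D$ is $\mathcal X_D$.

Fix nonempty candidate sets $A,D$. For a variable $y$, put
$$\mathcal K_Qy(x)=\frac{Q[K_h(x-V_D)y]}{Q[K_h(x-V_D)]},\qquad \tilde Y=Y-\mathcal K_QY(V_D),\qquad \tilde U=U_A-QU_A.\tag{2.1}$$
For a validation set $S$ of size $T-T_c$, take $Q=P_{S^c}$ and define
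$$\hat\beta=(Qw\tilde U\tilde U^\top)^{-1}Qw\tilde U\tilde Y,\qquad \mathrm{CV}_S(A,D;h)=P_S\,w(\tilde Y-\tilde U^\top\hat\beta)^2.\tag{2.2}$$
Draw $S_1,\dots,S_n$ uniformly, independently of each other and of the data. Let $(\hat A,\hat D,\hat h)$ minimise
$$\mathrm{MCCV}(A,D;h)=\frac1n\sum_{i=1}^n\mathrm{CV}_{S_i}(A,D;h),\qquad h\in H_D=[a_DT_c^{-\rho_D},\,b_DT_c^{-\rho_D'}],$$
where $a_D,b_D>0$ and $0<\rho_D'<1/(4+|D|)<\rho_D<1/|D|$.

This is the criterion of [5], with kernel weights normalised over the construction sample and with $w$ inserted to remove boundary effects. We settle degenerate cases as follows. If the denominator in (2.1) vanishes, then $\mathcal K_Qy=Qy$. If the matrix in (2.2) has an eigenvalue below $1/T_c$, then $\hat\beta=0$. A minimiser is any measurable choice whose value is within $e^{-T_c}$ of the infimum.

Our assumptions are as follows.

- **(A1)** $\{Z_t\}$ is strictly stationary and $\alpha$-mixing, with $\alpha(k)=O(k^{-r})$ for every $r$. For each $D$, uniformly in $k\ge1$, $x$, $y$ and $0<\epsilon<1$,
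$$\Pr(|V_{0D}-V_{kD}|\le\epsilon)\le C\epsilon^{|D|},\qquad \Pr(|V_{0D}-x|\le\epsilon,\ |V_{kD}-y|\le\epsilon)\le C\epsilon^{|D|+1}.$$
- **(A2)** Put $F=1+|Y|+|U|+|e|$. All moments of $F$ are finite. Each $V_D$ has a density $f_D$, and $f_D(x)E[F^r\mid V_D=x]$ is bounded for every $r$. Also $E[e^2\mid U,V]>0$ almost surely.
- **(A3)** The univariate factor of $K$ is a symmetric, compactly supported $C^\infty$ density. The weight is bounded and compactly supported, with $Ew>0$. Near $\mathcal X_D$, the density $f_D$ is positive and $C^2$. For $D\supseteq D_*$, the function $\phi$ is $C^2$ there, $E[w\mid V_D]$ and $E[e^2\mid V_D]$ are continuous there, and the constant $c_2$ below is positive.
- **(A4)** For each $t$, $U_t$ and $V_t$ are independent, and $\operatorname{Var}U$ is nonsingular. If $D\not\supseteq D_*$, then $E\,w\{\phi-E[\phi\mid V_D]\}^2>0$.

The errors may be heteroscedastic and serially correlated. The two probability bounds in (A1) allow overlapping lags. They follow by successive conditioning when $V_t$ consists of distinct lags of a series whose conditional density given its past is bounded.

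For $D\supseteq D_*$, write $X=V_D$, $d=|D|$, $f=f_D$ and $\bar w=E[w\mid X]$. Let $\kappa=\frac12\int u_1^2K$ and $\nu=\int K^2$, and set
$$\zeta=(U-EU)^\top\beta,\quad \xi=e+\zeta,\quad s^2(x)=E[\xi^2\mid X=x],\quad B=\kappa\Big(\Delta\phi+\frac{2\nabla\phi\cdot\nabla f}{f}\Big),$$
$$c_1=\nu\int\bar ws^2\,dx,\qquad c_2=E[wB^2].$$
For the rest of this section $D=D_*$. Put
$$c_*=\Big(\frac{dc_1}{4c_2}\Big)^{1/(4+d)},\qquad h_*=c_*T_c^{-1/(4+d)},\qquad c_0=(d+4)c_2,$$
$$\chi_c=\bar wB\xi-\zeta E[wB],\qquad \chi=\chi_c-wBe,$$
$$\mathcal J(L)=\int\{d\,L(u)+u\cdot\nabla L(u)\}^2du\int\bar w^2s^4dx.$$
With $\operatorname{LRV}(g)=\sum_{k\in\mathbb Z}\operatorname{Cov}\{g(Z_0),g(Z_k)\}$, define
$$\sigma_0^2=\frac{\operatorname{LRV}(\chi)}{c_0^2},\qquad \sigma_c^2=\frac1{c_0^2}\Big\{E\chi_c^2+\frac{\mathcal J(K*K)}{8c_*^{4+d}}\Big\}>0.$$
Finally, let $h_0\in H_{D_*}$ minimise the exact prediction risk $E\,\mathrm{CV}_S(A_*,D_*;h)$, computed for independent observations from $P$.

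**THEOREM 2.1.** *Assume (A1)–(A4), $T_c\to\infty$ and $T_c/T\to0$. Let $n=n_T\ge1$ be arbitrary.*

*(i) $\Pr(\hat A=A_*,\hat D=D_*)\to1$ and $\hat h/h_*\to_p1$.*

*(ii) If $T_c\ge T^{\delta_0}$ for some $\delta_0>0$, and $\sigma_0>0$, then*
$$\frac{\hat h/h_0-1}{\varsigma_T}\to_dN(0,1),\qquad \varsigma_T^2=\frac1{h_*^4}\Big(\frac{\sigma_0^2}{T}+\frac{\sigma_c^2}{nT_c}\Big).\tag{2.3}$$

*(iii) If $f,\phi$ are $C^4$ and $s^2$ is $C^2$ near $\mathcal X_{D_*}$, then $h_0/h_*-1=\mu h_*^2+o(h_*^2)$, with $\mu$ given in (A.13).*

For independent observations, $\sigma_0>0$ is automatic. Indeed, $\operatorname{Var}\chi\ge\operatorname{Var}(\bar wB)\operatorname{Var}\zeta$, and $\bar wB$ vanishes with positive probability but not almost surely.

**COROLLARY 2.1.** *Assume the conditions of Theorem 2.1(ii).*

*(a) $\sqrt T\,h_*^2(\hat h/h_0-1)\to_dN(0,\sigma_0^2)$ if and only if $nT_c/T\to\infty$.*

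*(b) Suppose also that the conditions of (iii) hold and $\mu\ne0$. Then $\hat h/h_*-1$ has exact order $h_*^2+\varsigma_T$ in probability, and is never $o_p(T^{-1/4})$. It is $O_p(T^{-1/4})$ if and only if $T_c\asymp T^{(4+d)/8}$ and $T/(nT_c)=O(1)$. This is possible exactly when $d\le3$.*

The first variance term in (2.3) has two sources. The linear signal acts as noise in the smoother, and $w$ may depend on discarded regressors. Both disappear if, after selection, we centre $U$ as in Robinson [10] and use a weight that depends only on $X$.

Accordingly, let $\check h$ minimise $\mathrm{MCCV}(A_*,D_*;h)$ with $\tilde U=U_{A_*}-\mathcal K_QU_{A_*}(X)$ and $w=w(X)$. Substituting consistent estimators of $(A_*,D_*)$ does not change its limit law. For this criterion we set $\zeta=0$ in all constants, and $h_0$ minimises its own risk.

Let $g=E[U_{A_*}\mid X]$, $\eta=U_{A_*}-g$ and $G=E[w\eta\eta^\top]$. Let $\gamma=E[wB_gB]$, where $B_g$ is $B$ with $g$ in place of $\phi$. Put
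$$\psi_1=\nu w(e^2-s^2)/f,$$
$$\psi_2=2\kappa e\Big\{\Delta(wB)-\frac{wB\Delta f}{f}\Big\}-2\kappa\{2\nabla(wB)\cdot\nabla\phi+wB\Delta\phi\}-wB^2-c_2-2we\,\gamma^\top G^{-1}\eta,$$
$$\sigma_1^2=\frac{\operatorname{LRV}(\psi_1/c_1-\psi_2/c_2)}{(d+4)^2},\qquad \sigma_2^2=\frac{\mathcal J(K*K-2K)}{8c_0^2}>0.$$

**THEOREM 2.2.** *Assume (A1)–(A3) for $D=D_*$; $U_t$ and $V_t$ may be dependent. Suppose that $w$ is $C^2$, that $f,\phi,g$ are $C^4$ near its support, that $G$ is nonsingular and that $\sigma_1>0$. If $T^{\delta_0}\le T_c=o(T)$ for some $\delta_0>0$, then for arbitrary $n\ge1$,*
$$\Big(\frac{\sigma_1^2}{T}+\frac{\sigma_2^2}{T^2h_*^{8+d}}+\frac{\sigma_c^2}{nT_ch_*^4}\Big)^{-1/2}\Big(\frac{\check h}{h_0}-1\Big)\to_dN(0,1).\tag{2.4}$$

The Monte Carlo term in (2.4) is negligible if and only if $n\gg\min(Th_*^d,T^2/T_c^2)$. When $T_c\gtrsim T^{(4+d)/(8+d)}$, this is precisely the second condition in (1.2). For $d=1$, the last two terms of (2.4) have the orders found in [1] for subsample averaging.

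## 3. Example of Implementation

**EXAMPLE 3.1.** We use the regression function of [5, Example 3.1] with a Gaussian design:
$$Y_t=0.47u_{t-1}-0.45u_{t-2}+\frac{0.5v_{t-1}-0.23v_{t-2}}{1+v_{t-1}^2+v_{t-2}^2}+e_t.$$
Here

- $\{u_t\}$ and $\{v_t\}$ are stationary Gaussian AR(1) series, $\{e_t\}$ is Gaussian white noise, and the three series are independent;
- $U_t=(u_{t-1},u_{t-2},u_{t-3})$ and $V_t=(v_t,v_{t-1},v_{t-2})$;
- $K$ is as in (A3), and $w$ is a nonzero smooth weight with compact support.

Assumptions (A1)–(A4) hold. To check $c_2>0$, note that $B=\kappa f^{-2}\operatorname{div}(f^2\nabla\phi)$ is real analytic. If it vanished on an open set it would vanish everywhere, and integration against $f^2\phi$ would give $\nabla\phi=0$. Analyticity of $\phi$ also gives the identification condition.

Moreover, $\sigma_0>0$. The component $(\bar w-w)Be$ of $\chi$ is nonzero white noise, uncorrelated with the other component at all lags.

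Take $T_c=\lfloor T^{3/4}\rfloor$, as in [5], so that $h_*\asymp T^{-1/8}$.

Table 3.1. Theoretical order of the relative error about $h_0$

| Number of splits | $\hat h$ | $\check h$ (if $\sigma_1>0$) |
|---|---|---|
| $n=1$ | $T^{-1/8}$ | $T^{-1/8}$ |
| $n\asymp T^{1/4}$ | $T^{-1/4}$ | $T^{-1/4}$ |
| $n\asymp T^{1/2}$ | $T^{-1/4}$ | $T^{-3/8}$ |
| $n=T$ | $T^{-1/4}$ | $T^{-3/8}$ |

**Remark 3.1.**

- If $\mu\neq0$, then $T^{3/4}$ is the rate-optimal construction size for estimating $h_*$ by $\hat h$, because $d=2$.
- Any $n\gg T^{1/4}$ gives $\hat h$ the same limit law as the choice $n=T$ made in [5]. Condition (1.2) asks for $n\gg T^{1/2}$.

## 4. Discussion

- Under our assumptions, consistency places no condition on $n$. Bandwidth accuracy does, and (2.3) and (2.4) give the exact thresholds.
- Serial dependence enters these laws only through $\sigma_0$ and $\sigma_1$. The Monte Carlo constant depends only on $P$, because a sparse random subsample contains few neighbouring observations.
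- As in [5], the target bandwidths refer to a sample of size $T_c$.
- Theorem 2.2 concerns the bandwidth only. We do not prove subset selection consistency for dependent $U_t$ and $V_t$.

## Appendix

We replace the criterion by a polynomial in empirical measures and apply Hoeffding's decomposition. Its terms are bounded by grouping nearby times, a device familiar from Yoshihara [14].

Write $m=T_c$ and $I=S^c$. For the candidate $D$ under consideration, put $X=V_D$, $d=|D|$, $f=f_D$ and
$$\lambda=(mh^d)^{-1},\qquad \partial=h\,\frac{d}{dh}.$$
The letters $C$ and $\delta$ denote positive constants that may change. On $H_D$, both $h$ and $\lambda$ lie between $m^{-C}$ and $m^{-\delta}$. By translation invariance we assume $EU=0$.

Write $W=O_*(a)$ if $\|\sup_h|W|/a\|_r=O(m^\epsilon)$ for all $r$ and $\epsilon>0$, uniformly in the split. Such bounds are preserved by products and by averages over splits. A function of $z_1,\dots,z_l$ is $O_F(a)$ if it is bounded by $Ca\prod_iF(z_i)^C$. We define $o_F(a)$ similarly.

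We use Davydov's inequality [4]: if $W,W'$ depend on observations separated by $k$ time steps, then
$$|\operatorname{Cov}(W,W')|\le C\alpha(k)^{1/2}\|W\|_4\|W'\|_4.$$
In particular, for every deterministic index set $I$,
$$\|(P_I-P)g_0\|_2\le C|I|^{-1/2}\|g_0\|_4.\tag{A.1}$$

Call $H=H_h(z_1,\dots,z_l)$ *admissible* if each $\partial^kH$, $k\ge0$, has two properties.

1. It is bounded by a finite sum of functions
$$C\prod_iF(z_i)^C\prod_{\{i,j\}\in\mathcal E}h^{-d}1\{|x_i-x_j|\le Ch\},$$
where $\mathcal E$ is a forest on $\{1,\dots,l\}$.
2. It is a complex mixture, of total mass $O(m^C)$, of products $\prod_ig_i(z_i)$ with $|g_i|\le F^C$.

By Fourier inversion, a product of factors $K_h(x_i-x_j)$ along a forest and of fixed $O_F(1)$ functions of single arguments is admissible. Admissibility is preserved by:

- tensor products;
- integrating out an argument against $P$, by (A2) and contraction of an incident edge, if there is one;
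- identifying two arguments and multiplying by $h^d$, since at most one edge must be deleted to restore a forest. The factor $h^d$ is unnecessary if the arguments belong to different tensor factors.

Call $H$ *canonical* if it has $P$-mean zero in each argument. Let $\mathbb U(H)$ be the average of $H(Z_{t_1},\dots,Z_{t_l})$ over distinct times $t_i\in I_i$, for given deterministic sets $I_i$.

**LEMMA A.1.** *Let $m\le N\le m^C$. Suppose that all index sets have at least $N$ elements and all kernels are admissible and canonical. The following hold uniformly in the sets.*

*(a) For a kernel of order $l$, $\mathbb U(H)=O_*\{h^{d/2}(Nh^d)^{-l/2}\}$.*

*(b) Let $W_i=h^{-d/2}(Nh^d)^{l_i/2}\mathbb U(H_i)$ with orders $l_i\in\{1,2\}$, where the sets may depend on $i$. Then*
$$E[W_1\cdots W_r]=\sum_{\text{pairings}}\ \prod_{\{i,j\}}E[W_iW_j]+o(1).$$
*Each $E[W_iW_j]$ is bounded, and is $o(1)$ if $l_i\ne l_j$. If $l_i=l_j=2$, it differs by $o(1)$ from its value for independent data.*

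PROOF. Expand a product of $r$ statistics as a weighted sum over times, and call each kernel argument a slot. Put $\ell=\lceil m^\epsilon\rceil$. Cut the ordered times at gaps exceeding $\ell$, forming clusters of slots. By property 2 and Davydov's inequality, making the clusters independent changes each expectation by $O(m^{-M})$ for every $M$. After this change, a term with a one-slot cluster vanishes.

Fix the partition into clusters and one forest bound for each kernel. Link trees that meet a common cluster. Consider a resulting connected component with $v$ slots, $c\le v/2$ clusters and $k$ trees.

- Its choices of times have total weight $O\{(\ell/N)^{v-c}\}$. Once one time in each cluster is chosen, each other time has $O(\ell)$ possibilities.
- Its edges supply the factor $h^{-d(v-k)}$.
- All its edge constraints hold with probability $O(h^{d(c-1)})$. To see this, take a spanning tree on the clusters and remove leaves successively, using independence and boundedness of $f$.
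- If $k=1$, the last cluster contains two slots of the same kernel. Their times are distinct and their $X$-values are within $Ch$. By (A1) we gain another factor $h^d$.

Hölder's inequality absorbs the powers of $F$ at a cost $m^\epsilon$. The component therefore contributes at most a constant times
$$m^{C\epsilon}(Nh^d)^{c-v}h^{d\max(k-1,1)}\le m^{C\epsilon}(Nh^d)^{-v/2}h^{dk/2}.\tag{A.2}$$
There are at least $r$ trees in all. Multiplying the bounds, with $r$ even, gives (a) for fixed $h$. On a unit interval of $\log h$ we have $\sup|W|\le\int(|W|+|\partial W|)\,d\log h$. There are $O(\log m)$ such intervals, so (a) follows.

For (b), take $\epsilon$ small. Inequality (A.2) gains a power of $m$ unless $c=v/2$ and $k=2$. There is also such a gain if the total number of trees exceeds $r$. Hence each surviving component pairs two kernels of equal order, and each of its clusters contains one slot from each kernel.

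For a pair of order two, suppose that the two times in some cluster differ. Condition on the other cluster. The second bound in (A1) then gains a factor $h$. Thus only identical unordered pairs of times survive, as for independent data.

Dropping the requirement that different clusters be separated costs $O(\ell^C/N)=o(1)$, and the sum then factorises over the pairs. Boundedness follows from (A.1) and from $P^{\otimes2}H^2=O(h^{-d})$. ∎

A *polynomial functional* $\Psi(Q,Q')$ is a finite sum of terms $(Q^{\otimes k}\otimes Q'^{\otimes l})H$, with $l\le1$ and $H$ admissible. Write its Taylor expansion as
$$\Psi(Q,Q')=\sum_{k,l}\{(Q-P)^{\otimes k}\otimes(Q'-P)^{\otimes l}\}\Psi^{kl},$$
where $\Psi^{kl}$ is canonical and symmetric in its first $k$ arguments. For $k+l\le2$ we use the same notation for the rational functionals below.

Let $\theta_\Psi(Q,Q')$ be the expectation of $\Psi(P_I,P_S)$ for independent observations, drawn from $Q$ on $I$ and from $Q'$ on $S$. Sort the sums in $\Psi(P_I,P_S)$ by coincidences among construction times. Each identification costs $m^{-1}$ in weight and at most $h^{-d}$ in the kernel bound. Hence
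$$\theta_\Psi=\Psi+\lambda\dot\Psi+\lambda^2\ddot\Psi,\qquad \dot\Psi(Q,Q')=h^d\int[t^2]\,\Psi\{Q+t(\delta_z-Q),Q'\}\,dQ(z).\tag{A.3}$$
Here $\dot\Psi,\ddot\Psi$ are polynomial functionals, and $[t^2]$ extracts a Taylor coefficient. The same sorting gives
$$\theta_{\Psi\Psi'}-\theta_\Psi\theta_{\Psi'}=m^{-1}\times\text{a polynomial functional}\tag{A.4}$$
when at most one factor involves $Q'$, because the first identification across factors creates no cycle.

After sorting, all averages are over distinct times. Substituting $\delta_{Z_t}=P+(\delta_{Z_t}-P)$ in them gives the algebraic identity
$$\Psi(P_I,P_S)=\theta_\Psi(P,P)+\sum_{k+l\ge1}\mathbb U(\theta_\Psi^{kl}),\tag{A.5}$$
with $k$ times in $I$ and $l$ in $S$. Averaging over all splits replaces $\mathbb U$ by $\mathbb U_T$, the average over all distinct times in $\{1,\dots,T\}$.

Now put $R=\tilde Y-\tilde U^\top\beta_A$ and
$$\Xi=Q'wR^2,\quad a_c=Qw\tilde UR,\quad a_v=Q'w\tilde UR,\quad \Gamma_c=Qw\tilde U\tilde U^\top,\quad \Gamma_v=Q'w\tilde U\tilde U^\top.$$
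Unless $\hat\beta$ is set to zero by convention,
$$\mathrm{CV}=\Xi+\Pi,\qquad \Pi=-2a_c^\top\Gamma_c^{-1}a_v+a_c^\top\Gamma_c^{-1}\Gamma_v\Gamma_c^{-1}a_c.$$
For the mean-centred criterion (2.1), let $\eta=U_A$ and $G=E[w\eta\eta^\top]$.

**LEMMA A.2.** *Fix $M$. For either criterion, each of these functionals has a polynomial version that differs from it by $O_*(m^{-M})$ at $(P_I,P_S)$. This also holds for independent data. The Taylor kernels of order at most two, and their $\partial$-derivatives, differ by $O_F(m^{-M})$.*

PROOF. Let $\hat f(x)=P_IK_h(x-X)$ and $f_h=K_h*f$. In the cluster expansion of an even moment of $\hat f(x)-f_h(x)$, a cluster of $v\ge2$ slots contributes $O\{(\ell\lambda)^{v-1}\}$. A polynomially fine grid in $(x,h)$ therefore gives
$$\sup_{\mathcal X_D}|1-\hat f/f|=O_*(\lambda^{1/2}+h^2)=O_*(m^{-\delta}).$$
Replace $1/\hat f$ by $f^{-1}\sum_{j<J}(1-\hat f/f)^j$. This changes $\mathcal K_Qy$ by $(1-\hat f/f)^J\mathcal K_Qy$, and $|\mathcal K_Qy|\le\max_{t\in I}|y_t|=O_*(1)$. Taking $J$ large deals with $\Xi,a_c,a_v,\Gamma_c,\Gamma_v$.

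By (A.3), (A.5) and Lemma A.1(a), $\Gamma_c-G=O_*(m^{-\delta})$. So the convention $\hat\beta=0$ is used with probability smaller than every power of $m$, and that event is negligible by Hölder's inequality. Otherwise replace $\Gamma_c^{-1}$ by $\sum_{j<J}(1-G^{-1}\Gamma_c)^jG^{-1}$. The error is $O_*(m^{1-\delta J})$.

At $(P,P)$, both $1-f_h/f$ and $1-G^{-1}\Gamma_c$ are $O(h^2)$, together with their $\partial$-derivatives. After at most two differentiations in the measures, the remainders retain $J-2$ such factors. All other factors are $O_F(h^{-C})$, with an exponent of $h$ that does not depend on $J$. ∎

From now on $\theta=\theta_{\mathrm{CV}}$ refers to a polynomial version with $M$ sufficiently large, and $\theta(h)$ is its value at $(P,P)$. For kernels of order two, $H\simeq H'$ means $P^{\otimes2}(H-H')^2=o(h^{-d})$.

**LEMMA A.3.** *Let $A\supseteq A_*$ and $D\supseteq D_*$, with equality for the kernel-centred criterion. Uniformly on $H_D$,*
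$$\theta(h)=E[we^2]+(c_1\lambda+c_2h^4)\{1+o(1)\},\tag{A.6}$$
$$\begin{aligned}\theta^{10}&=2h^2\chi_c+o_F(h^2)+O_F(\lambda),\\ \theta^{01}&=we^2-E[we^2]-2h^2wBe+o_F(h^2)+O_F(\lambda),\\ \theta^{20}&\simeq(\bar w/f)(x)\,\xi\xi'(K*K)_h(x-x').\end{aligned}\tag{A.7}$$
*For the kernel-centred criterion and $h\asymp h_*$,*
$$\begin{aligned}\theta^{10}+\theta^{01}&=we^2-E[we^2]+\lambda\psi_1+h^4\psi_2+o_F(h^4),\\ \theta^{20}+\theta^{11}&\simeq(w/f)(x)\,ee'(K*K-2K)_h(x-x').\end{aligned}\tag{A.8}$$
*These expansions may be differentiated term by term with $\partial$.*

PROOF. The estimates below come from Taylor's formula under convolution. We have
$$\partial L_h=-(d\,L+u\cdot\nabla L)_h,$$
and this operation preserves smoothness, compact support and symmetry. The same calculations therefore apply to the $\partial$-derivatives.

*The nonparametric part.* Put $y=\phi(X)+\xi$, $\phi_h=\mathcal K_Py$ and $\omega=\bar wf$. The bias is $b_h=\phi_h-\phi=h^2B+o(h^2)$. Define
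$$k_u(z)=K_h(u-x)/f_h(u),\qquad j_u(z)=k_u(z)\{y-\phi_h(u)\}.$$
Then $Pk_u=1$ and $Pj_u=0$. For both criteria,
$$R=e-b_h(X)-Qj_X/Qk_X+Q\zeta.$$
Since $E[we\mid X]=0$, expansion gives $\Xi(P,P)=E[we^2]+\int\omega b_h^2$. Up to centring and symmetrisation, it also gives
$$\begin{aligned}\Xi^{10}&=2\int\omega b_h\,(j_u-\zeta)\,du,\qquad \Xi^{01}=w(e-b_h)^2,\\ \Xi^{20}&=\int\omega\{(j_u-\zeta)(j_u'-\zeta')-2b_hj_uk_u'\}\,du,\\ \Xi^{11}&=-2w'\{e'-b_h(x')\}(j_{x'}-\zeta).\end{aligned}$$
Primes denote evaluation at the second argument. Likewise,
$$\dot\Xi(P,P)=h^d\int\omega\,P\{(j_u-\zeta)^2-2b_hj_uk_u\}\,du\to c_1.\tag{A.9}$$
For $u\in\mathcal X_D$ we have $j_u=k_u\{\xi+O(h)\}$. These formulas therefore give the leading terms of (A.6), (A.7) and the second line of (A.8). Centring changes a kernel of order two by $O_F(1)$, which is negligible for $\simeq$.

*The parametric part.* At $(P,P)$, both $a_c$ and $a_v$ vanish under mean centring, by (A4). Under kernel centring they equal $\int\omega(\mathcal K_PU_{A_*}-g)b_h=h^4\gamma+o(h^4)$. In both cases differentiation gives
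$$a_c^{10}=w\eta e+O_F(h^2),\qquad a_v^{01}=w\eta e+O_F(h^2),\qquad a_v^{10}=O_F(h^2).\tag{A.10}$$
Hence the first-order kernels of $\Pi$ are $O_F(h^4)$. Its second-order kernels are $O_F(1)$ plus $h^4$ times an admissible kernel. By (A.3) and (A.4),
$$\theta_\Pi(P,P)=O\{(h^4+\lambda)^2+m^{-1}\}.$$
Together with (A.3), this proves everything except the first line of (A.8), which has three contributions.

*First contribution.* Now $\zeta=0$ and $\bar w=w$. Put $r_h=wfb_h/f_h$, so that $h^{-2}r_h\to wB$ in $C^2$. Apart from $we^2-E[we^2]$, the sum $\Xi^{10}+\Xi^{01}$ equals
$$2e(K_h*r_h-wb_h)+2\{\phi\,(K_h*r_h)-K_h*(r_h\phi_h)\}+wb_h^2-E[wb_h^2].$$
Taylor's formula gives
$$K_h*r_h-wb_h=\kappa h^4\{\Delta(wB)-wB\Delta f/f\}+o(h^4),$$
$$\phi\,(K_h*r_h)-K_h*(r_h\phi_h)=-h^4\big[wB^2+\kappa\{2\nabla(wB)\cdot\nabla\phi+wB\Delta\phi\}\big]+o(h^4).$$
This accounts for all of $h^4\psi_2$ except its last term.

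*Second contribution.* With $j$ and $k$ formed from $Q$ in place of $P$,
$$\dot\Xi(Q,Q)=h^d\iint w'\big[j_{x'}(z)^2+2\{y'-\mathcal K_Qy(x')\}j_{x'}(z)k_{x'}(z)\big]\,dQ(z)\,dQ(z').$$
This is homogeneous of degree zero in $Q$, so we may differentiate at $P$ in the direction of a point mass. Up to $o_F(1)$, varying $dQ(z)$ gives $\nu we^2/f$, varying $dQ(z')$ gives $\nu ws^2/f$, and varying the factor $f_h^{-2}$ gives $-2\nu ws^2/f$. The variation of $\phi_h$ is multiplied by $h^dP(j_uk_u)=O(h)$ or by $b_hh^dPk_u^2=O(h^2)$. The derivative is therefore $\psi_1+o_F(1)$.

*Third contribution.* Polarise the last display in the pair $(U_{A_*},y)$. Since $E[\eta e\mid X]=0$, we get $\dot a_v(P,P)=o(1)$. For $a_c$ the outer measure also varies, which adds $-2K(0)P[w\tilde UR/f_h]=o(1)$. So $\theta_{a_c}$ and $\theta_{a_v}$ both equal $h^4\gamma+o(h^4)$ at $(P,P)$.

By (A.10), their first derivatives along $Q=Q'$ are $w\eta e+o_F(1)$. Also $\theta_{\Gamma_c}$ and $\theta_{\Gamma_v}$ tend to $G$ at $(P,P)$, with derivatives $O_F(1)$. Now (A.4), the chain rule and $m^{-1}=o(h^4)$ give
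$$\theta_\Pi^{10}+\theta_\Pi^{01}=-2h^4we\,\gamma^\top G^{-1}\eta+o_F(h^4).$$
Adding the three contributions proves (A.8). ∎

**LEMMA A.4.** *Let $g_0=O_F(1)$ be fixed, with $Pg_0=0$. Let $H$ be admissible, symmetric and canonical, with $h^dP^{\otimes2}H^2\to v$ along a deterministic bandwidth sequence. For the split $S_i$, with all times in $I=S_i^c$, put*
$$W_i=\sqrt m\,P_Ig_0+mh^{d/2}\mathbb U(H),\qquad \sigma^2=Pg_0^2+2v.$$
*The mixed moments of any fixed number of the $W_i$ converge to those of independent $N(0,\sigma^2)$ variables. For arbitrary $n$,*
$$n^{-1/2}\sum_{i=1}^n\{W_i-E[W_i\mid\text{data}]\}\to_dN(0,\sigma^2).$$
*If $n\to\infty$, this convergence also holds conditionally on the data, in probability.*

PROOF. Condition on the splits and apply Lemma A.1(b) with $N=m$. In the covariance of two linear terms, equal times within one split contribute $Pg_0^2$. Any other pair of times is selected with probability $O(m^2/T^2)$. The autocovariances are summable, so these pairs contribute $O(m/T)$ in mean absolute value.

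A quadratic term has second moment $2v+o(1)$. For two different construction sets $I,I'$, the cross moment is $O(|I\cap I'|^2/m^2)+o(1)$, and $E|I\cap I'|=m^2/T=o(m)$. Bounded convergence proves the assertion about moments.

Given the data, the $W_i$ are independent and identically distributed. From $E[W_1W_2]\to0$ we get $E[W_1\mid\text{data}]\to0$ in $L^2$. From $EW_1^2\to\sigma^2$ and $E[W_1^2W_2^2]\to\sigma^4$ we get $E[W_1^2\mid\text{data}]\to\sigma^2$ in $L^2$. Also $EW_1^4=O(1)$.

If $n\to\infty$, apply Lyapunov's theorem conditionally. If $n$ is fixed, apply the method of moments. Every subsequence has a further subsequence of one of these two kinds. ∎

**PROOF OF THEOREM 2.1(i).**

*Omitted regressors.* By (A.3), (A.5) and Lemmas A.1 and A.2, uniformly in $h$,
$$\mathrm{MCCV}=E[we^2]+E\,w(\phi-\mathcal K_P\phi)^2+Ew\cdot\min_bE(U^\top\beta-U_A^\top b)^2+o_p(1).$$
By Lebesgue differentiation, $\mathcal K_P\phi\to E[\phi\mid V_D]$ boundedly and almost everywhere on $\mathcal X_D$. Assumption (A4) therefore gives $\hat A\supseteq A_*$ and $\hat D\supseteq D_*$ with probability tending to one.

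*Superfluous nonlinear regressors.* Let $A\supseteq A_*$ and $D\supseteq D_*$. Subtract $\bar e=n^{-1}\sum_iP_{S_i}(we^2)$, which is common to all candidates. By (A.7) and Lemma A.1(a), the remaining random terms in (A.5) are
$$O_*\{(h^2+\lambda)m^{-1/2}+\lambda h^{d/2}\}=O_*\{h^{d/2}(h^4+\lambda)\}.$$
Consequently, uniformly on $H_D$,
$$\mathrm{MCCV}-\bar e=(c_1\lambda+c_2h^4)\{1+o_p(1)\}.\tag{A.11}$$
The minimum has order $m^{-4/(4+|D|)}$, and $c_1,c_2$ do not depend on $A$. Hence $\Pr(\hat D=D_*)\to1$ and $\hat h/h_*\to_p1$.

*Superfluous linear regressors.* Let $D=D_*$ and $A\supsetneq A_*$. Replace the extra regressors by their residuals $U^{(2)}$ from population linear regression on $U^{(1)}=U_{A_*}$. This leaves $\Xi$ and $\Pi$ unchanged and makes $G$ block diagonal. We have $\Gamma_c,\Gamma_v=G+O_*(m^{-1/2})$ and $a_c,a_v=O_*(m^{-\delta})$.

For independent data, the second blocks of $a_c$ and $a_v$ have mean exactly zero. Indeed, given all the $V_t$, each residual $R$ is a linear combination of $1$, the $e_t$ and the $U_t^{(1)}$. Every $U_s^{(2)}$ is conditionally orthogonal to these variables.

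Put $\bar z_c=P_I(wU^{(2)}e)$ and $\bar z_v=P_S(wU^{(2)}e)$. By (A.5), (A.10) and Lemmas A.1(a) and A.2,
$$a_c^{(2)}=\bar z_c+O_*(m^{-1/2-\delta}),\qquad a_v^{(2)}=\bar z_v+O_*(m^{-1/2-\delta}).$$
Let $b_*=O_*(m^{-\delta})$ be the vector $\Gamma_c^{-1}a_c$ for model $A_*$, padded with zeros. Let $b_*+b$ be the corresponding vector for $A$. Block inversion gives
$$b^{(1)}=O_*(m^{-1}),\qquad b^{(2)}=G_{22}^{-1}\bar z_c+O_*(m^{-1/2-\delta}).$$
The two models have the same $\Xi$. Off the negligible event in the proof of Lemma A.2, the difference of their criteria is $b^\top\Gamma_vb-2b^\top(a_v-\Gamma_vb_*)$. Thus
$$\mathrm{CV}_S(A,D_*;h)-\mathrm{CV}_S(A_*,D_*;h)=\bar z_c^\top G_{22}^{-1}\bar z_c-2\bar z_c^\top G_{22}^{-1}\bar z_v+O_*(m^{-1-\delta}).$$
The two leading terms do not depend on $h$. By (A.1), the second has $L^1$ norm $O\{(mT)^{-1/2}\}=o(m^{-1})$.

Apply Lemma A.4 with $H=0$ and with $g_0$ a coordinate of $wU^{(2)}e$, so that $Pg_0^2>0$. The average of $m\bar z_c^\top G_{22}^{-1}\bar z_c$ over the splits is at least a positive constant times $n^{-1}\sum_iW_i^2$. For fixed $n$, this last average has an almost surely positive limit in distribution. For $n\to\infty$, it tends to $Pg_0^2$ in $L^2$. Arguing along subsequences, $A_*$ beats $A$ at every bandwidth with probability tending to one. ∎

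**PROOF OF THEOREMS 2.1(ii) AND 2.2.** Fix the model $(A_*,D_*)$, as part (i) permits for $\hat h$. The derivation of (A.11) applies to both criteria. So in either case the selected bandwidth divided by $h_*$ tends to one in probability. By (A.6) and Lemma A.2, $h_0/h_*\to1$.

*Linearisation.* Let $\mathcal C(h)$ be the polynomial version of MCCV. On the window $|\log(h/h_*)|\le1$, Lemmas A.1 and A.3 give
$$\partial^k(\mathcal C-\theta)=O_*(h^{4+d/2})\quad(k=1,2),\qquad \partial^2\theta=(d^2c_1\lambda+16c_2h^4)\{1+o(1)\}.$$
Hence $\theta$, and with probability tending to one $\mathcal C$, are strictly convex in $\log h$ there. Their minimisers $h^\circ$ and $\tilde h$ are asymptotic to $h_*$, where $\partial^2\theta\sim4c_0h_*^4$. The mean value theorem gives
$$\log(\tilde h/h^\circ)=-\frac{\partial\mathcal C(h^\circ)}{4c_0h_*^4}\{1+o_p(1)\}.\tag{A.12}$$
By Lemma A.2 and the lower bound on the second derivative, the selected bandwidth differs from $\tilde h$ by a relative error $O_p(m^{-M/3}h_*^{-2})$. The same bound holds for $h_0$ and $h^\circ$. Since $T\le m^C$, these errors are $o_p(T^{-1})$ for large $M$.

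Put $h=h^\circ$, so that $\partial\theta(h)=0$. Write $\partial\mathcal C(h)=\mathcal D+\mathcal M$, where
$$\mathcal D=E[\partial\mathcal C(h)\mid\text{data}]=\sum_{k+l\ge1}\mathbb U_T(\partial\theta^{kl}).$$

*The Monte Carlo term.* Apply $\partial$ to (A.5) for one split, and note that $m^{-1}h^{-d/2}\asymp h^2m^{-1/2}$. The following terms are $o(h^2m^{-1/2})$ in $L^2$:

- the term $(0,1)$, by (A.1), (A.7) and $m/T\to0$;
- the term $(1,1)$, by Lemma A.1(b) with $N=m$, since its variance for independent data is $O\{(mTh^d)^{-1}\}$;
- all terms of order at least three, by Lemma A.1(a).

The derivative for split $i$ is therefore $h^2m^{-1/2}\{W_i+o_{L^2}(1)\}$. Here $W_i$ is as in Lemma A.4, with $g_0=4\chi_c$ and $H=(mh^{4+d})^{-1/2}\partial\theta^{20}$. By (A.7), its limiting variance is
$$16E\chi_c^2+2\mathcal J(K*K)/c_*^{4+d}=16c_0^2\sigma_c^2.$$
Given the data, the remainders are independent and identically distributed. After conditional centring their average is $o_{L^2}(n^{-1/2})$. Hence
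$$\sqrt{nm}\,h^{-2}\mathcal M\to_dN(0,16c_0^2\sigma_c^2).$$
If $n\to\infty$, the convergence is conditional on the data, so $\mathcal M$ is asymptotically independent of $\mathcal D$.

*The data term.* Apply Lemma A.1 with $N=T$. The terms of order two in $\mathcal D$ are $O_p(T^{-1}h^{-d/2})$, and those of higher order are $o_p(T^{-1}h^{-d/2})$. Note that
$$T^{-1}h^{-d/2}\asymp h^2T^{-1/2}(m/T)^{1/2}.$$
Write $P_T$ for the empirical law of all the data. Under mean centring, (A.1) and (A.7) give
$$\mathcal D=4h^2P_T\chi+o_p(h^2T^{-1/2}).$$
By Lemma A.1(b) and the method of moments, $\sqrt TP_T\chi\to_dN(0,c_0^2\sigma_0^2)$.

Under kernel centring, (A.8) and $dc_1\lambda\sim4c_2h^4$ give
$$\mathcal D=4c_2h^4P_T\Big(\frac{\psi_2}{c_2}-\frac{\psi_1}{c_1}\Big)+\mathbb U_T(\partial\theta^{20}+\partial\theta^{11})+o_p(h^4T^{-1/2}+T^{-1}h^{-d/2}).$$
The function $\psi_2/c_2-\psi_1/c_1$ is centred, being a limit of centred kernels. By Lemma A.1(b), the two leading terms are asymptotically independent and normal. Their asymptotic variances are $16c_0^2h^8\sigma_1^2/T$ and
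$$\frac{2\mathcal J(K*K-2K)}{T^2h^d}=\frac{16c_0^2\sigma_2^2}{T^2h^d}.$$

*Combining the terms.* Pass to a subsequence on which each variance component, as a fraction of the total, converges, and on which $n$ is fixed or diverges. If $n$ is fixed, $\mathcal D$ is negligible beside $\mathcal M$. If $n\to\infty$, the two are asymptotically independent. In both cases (A.12) gives (2.3) and (2.4). ∎

**PROOF OF THEOREM 2.1(iii).** Under mean centring, $a_c$ and $a_v$ vanish at $(P,P)$. So (A.3) and (A.10) give
$$\theta_\Pi(P,P)=m^{-1}\{E[w^2e^2\eta^\top G^{-1}\eta]+O(h^2)\}+O(\lambda^2).$$
In (A.9), independence of $U$ and $V$ gives $P(j_u-\zeta)^2=Pj_u^2-E\zeta^2$.

The extra smoothness gives an expansion $b_h=h^2B+h^4B_2+o(h^4)$, which defines $B_2$. Put $\nu_2=\int u_1^2K^2$ and
$$c_3=\int\frac{\bar w}{f}\Big\{\frac{\nu_2}{2}\Delta(fs^2)+\nu_2f|\nabla\phi|^2-2\nu\kappa s^2\Delta f\Big\}dx,\qquad c_4=2E[wBB_2].$$
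Expand $\int\omega b_h^2$ and (A.9) by one further order. For $h\asymp h_*$,
$$\theta(h)=C_m+c_2h^4+c_4h^6+\lambda(c_1+c_3h^2)+o(h^6),$$
where $C_m$ does not depend on $h$. As in Lemma A.3, this may be differentiated. Since $dc_1\lambda=4c_2h^4$ at $h_*$,
$$\partial\theta(h_*)=h_*^6\Big\{6c_4-\frac{4(d-2)c_2c_3}{dc_1}\Big\}+o(h_*^6).$$
Divide by $-4c_0h_*^4$ and apply the mean value theorem. For large $M$ we have $h_0/h^\circ-1=o(h_*^2)$, so the claim follows with
$$\mu=\frac1{d+4}\Big\{\frac{(d-2)c_3}{dc_1}-\frac{3c_4}{2c_2}\Big\}.\tag{A.13}$$
∎

**PROOF OF COROLLARY 2.1.** Part (a) follows from (2.3) and $\sigma_c>0$. For (b), Theorem 2.1 gives
$$\hat h/h_*-1=\mu h_*^2\{1+o(1)\}+\varsigma_TN_T,\qquad N_T\to_dN(0,1).$$
After division by $h_*^2+\varsigma_T$, this is tight and no subsequence tends to zero in probability. Finally,
$$h_*^2+\varsigma_T\asymp h_*^2+h_*^{-2}T^{-1/2}\{1+T/(nT_c)\}^{1/2}\ge2T^{-1/4}.$$
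The order $T^{-1/4}$ is attained exactly when $h_*\asymp T^{-1/8}$ and $T/(nT_c)=O(1)$. The first condition means $T_c\asymp T^{(4+d)/8}$, which is compatible with $T_c=o(T)$ exactly when $d\le3$. ∎
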